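\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\one{\mathbf 1}
\def\Y{\mathcal Y}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\large\bf Unique Continuation and Near Convexity of Optimal Value Functions\\ with Applications to Lyapunov's Theorem and Duality}
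\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
{\bf Abstract.} This paper studies optimal value functions of nonconvex integral programs with infinitely many linear equality constraints. The controls take values in a compact subset of $\R^d$, and the parameter ranges over a locally convex space. Lyapunov's convexity theorem fails in this setting, and we show that unique continuation can take its place. For scalar controls on a separable nonatomic probability space, the assumption is that no nonzero almost everywhere limit of an $L^1$-bounded sequence of switching functions vanishes on a set of positive measure. The optimal value function is then nearly convex for every integrably bounded Carath\'eodory cost, and there is no duality gap at parameters satisfying a Slater condition. Two versions are given for vector controls. When the relaxed set of feasible parameters has nonempty interior, we prove without unique continuation that each of its points is reached by two extremal arcs. It follows that the range of a nonatomic vector measure equals its closed convex hull whenever the hull has nonempty interior and the range contains the boundary of the hull. It also follows that real $L^1$ over a nonatomic probability space has no nonzero reflexive Chebyshev subspace. Examples show that near convexity cannot be improved to convexity and that interiority alone does not imply it.\\[1ex]
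{\bf Keywords.} Optimal value functions, nearly convex sets and functions, Lyapunov's convexity theorem, unique continuation, Lagrangian duality, Chebyshev subspaces\\[1ex]
{\bf 2020 Mathematics Subject Classification.} 49N15, 49J30, 46G10, 90C26, 41A52
}

\section{Introduction}\label{sec:intro}

Duality for a parametric optimization problem is governed by its optimal value function: the duality gap is the difference between this function and its biconjugate. Long, Mordukhovich, Nam and White \cite{LMNW} showed that much of the conjugate calculus and duality theory in locally convex Hausdorff topological vector (LCTV) spaces survives when convexity is weakened to {\em near convexity} in the sense of Minty \cite{Minty}, in its version with nonempty interior; see also \cite{LMN}. They obtain near convexity of the optimal value function from near convexity of the data. This leaves the question of which infinite-dimensional problems have nearly convex optimal value functions although their data have no convexity at all.

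We address this question for the {\em optimal value functions}
\begin{equation}\label{mu}
\mu(x):=\inf\Big\{\int_T f(t,u(t))\,d\nu\;\Big|\;u(t)\in U\ \text{a.e.},\ Au=x\Big\},\quad x\in X.
\end{equation}
Here $\nu$ is a nonatomic probability measure, $U\subset\R^d$ is compact, and $A$ is a linear operator with values in an LCTV space $X$. Neither $U$ nor $f(t,\cdot)$ is assumed to be convex. For $U=\{0,1\}$, the domain of $\mu$ is the range of a vector measure.

If $\dim X<\infty$, then $\mu$ is convex by Lyapunov's theorem \cite{Lyapunov,Aumann}. That theorem fails in infinite dimensions, and its known substitutes are mainly of two kinds.

Results of the first kind give exact convexity. They require $A$ to be noninjective on every set of positive measure \cite{KR,Knowles}, which is automatic for saturated measure spaces and separable Banach spaces $X$ \cite{KhanSagara,Sagara}. Saturation excludes Lebesgue measure.

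Results of the second kind give convexity of the closure of the range. They start with Uhl \cite{Uhl} and continue in the theory of narrow operators \cite{KS,MPRS,Novikova}; see \cite{KP} for an application to duality. Convexity of the closure does not by itself produce solutions to the equation $Au=x$.

Our approach uses the {\em switching functions} $A^*x^*\in L^1$, $x^*\in X^*$. If these functions vanish only on null sets, then the support points of the reachable set are reached by bang-bang controls. This is the classical normality argument of control theory \cite{HL}, and it says nothing about the other points. We show that a stable form of the same condition determines $\mu$ on a dense convex set of parameters. The main result, Theorem~\ref{main}, reads as follows for $d=1$.

\begin{quote}
{\em Let $L^1(\nu)$ be separable. Suppose that each almost everywhere limit of an $L^1$-bounded sequence of switching functions is either zero or almost everywhere nonzero. Then $\mu$ is nearly convex for every integrably bounded Carath\'eodory cost $f$, and $\mu(x)=\mu^{**}(x)$ whenever $x$ satisfies the Slater condition.}
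\end{quote}

For $d>1$ the same conclusion holds if the hypothesis is imposed on every scalar projection of the limits. If it is imposed only on the vector functions themselves, the conclusion holds for costs whose convex envelopes are locally affine wherever they differ from the costs. The Slater condition concerns a relaxed control, so no subset of $X$ is required to have an interior point. The theorem applies to operators that are injective on all bounded subsets of the real line and, in its last version, to operators that are not narrow. In general $\mu$ is not convex, which makes Minty's notion the appropriate one here.

The closest earlier result that we know is the theorem of Adamyan, Arov and Krein \cite{AAK}, by which every coset of $H^\infty$ of norm less than one contains a unimodular function. It is a special case of Theorem~\ref{main}. Its proof in \cite[Section~IV.4]{Garnett} combines an auxiliary extremal problem with unique continuation, and we use the same scheme. There the auxiliary cost is supplied by function theory. For a general operator no such cost is at hand, and our key observation is that a {\em generic} linear cost works.

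We then consider the interiority condition, which corresponds to the int-near convexity of \cite{LMNW}. Under this condition, and without unique continuation, every relaxed feasible parameter is reached by two extremal arcs (Theorem~\ref{twoarcs}). This yields an exact Lyapunov theorem with purely geometric hypotheses. For instance, a nonatomic vector measure has convex range if the closed convex hull of the range is strictly convex and has nonempty interior. It also extends to all reflexive subspaces the classical theorem, going back to Krein, that real nonatomic $L^1$ has no nonzero finite-dimensional Chebyshev subspace \cite{Phelps,Pinkus}. We have not found these statements in the literature.

The paper is organized as follows. Section~\ref{sec:pre} fixes the setting and collects the classical facts we need. Section~\ref{sec:tools} develops the tools related to unique continuation, and Section~\ref{sec:main} proves the near convexity theorem. Section~\ref{sec:int} treats the interiority condition. Section~\ref{sec:dual} contains applications to duality and subdifferentiation. Section~\ref{sec:ex} presents examples and counterexamples, and Section~\ref{sec:concl} lists some open questions.

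All vector spaces are regarded as real. We write $\la\cdot,\cdot\ra$ for dual pairings and for the Euclidean inner product, $|\cdot|$ for the Euclidean norm, and $\B$ for the closed unit ball of $\R^d$.

\section{Basic Definitions and Preliminaries}\label{sec:pre}

We use the standard notation of convex analysis for domains, epigraphs, Fenchel conjugates, support functions $\sigma_\Omega$, normal cones $N(z;\Omega)$, and subdifferentials $\partial$ and $\partial_\ve$. The following notions are taken from \cite{LMNW}.

\begin{definition}
A set $\Omega$ in an LCTV space is {\em nearly convex} if $D\subset\Omega\subset\overline D$ for some convex set $D$. It is {\em int-nearly convex} if $D$ can be chosen with nonempty interior. A function has either property if its epigraph does.
\end{definition}

The following {\em standing assumptions} are in force throughout the paper.
\begin{itemize}
\item $(T,\Sigma,\nu)$ is a complete nonatomic probability space. We write $L^p$ for $L^p(\nu;\R^d)$, and $L^0$ carries the topology of convergence in measure.
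\item $X\ne\{0\}$ is an LCTV space, and $A\colon L^\infty\to X$ is linear and weak$^*$-to-weak continuous. Equivalently, each $x^*\in X^*$ has a {\em switching function} $A^*x^*\in L^1$ with $\la x^*,Au\ra=\int\la A^*x^*,u\ra\,d\nu$ for all $u\in L^\infty$.
\item $U\subset\R^d$ is compact, and $C:=\co U$ has nonempty interior. We put $m:=\max_{z\in U}|z|$.
\item $f\colon T\times U\to\R$ is measurable in $t$ and continuous in $z$, and $|f(t,z)|\le\beta(t)$ for an integrable function $\beta$. We set $f(t,z):=\infty$ for $z\notin U$.
\end{itemize}
Let $S_U$ and $S_C$ be the sets of measurable functions with values in $U$ and $C$, respectively. Put
\[
R:=A(S_U)=\dom\mu,\qquad K:=A(S_C).
\]
Since $S_C$ is weak$^*$ compact, the convex set $K$ is weakly compact. We say that $x$ satisfies the {\em Slater condition} if it belongs to the nonempty set
\[
K_0:=\big\{Ah\;\big|\;h\in S_C\ \text{and, for some }\rho>0,\ h(t)+\rho\B\subset C\ \text{a.e.}\big\}.
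\]
It is immediate that
\begin{equation}\label{segment}
(1-\eta)K+\eta K_0\subset K_0\quad\text{for }0<\eta\le1.
\end{equation}
Hence $K_0$ is convex, is dense in $K$, and contains $\inte K$.

The conjugate and the convex envelope of $f(t,\cdot)$ are
\[
f^*(t,q):=\max_{z\in U}\big\{\la q,z\ra-f(t,z)\big\},\qquad
\widehat f(t,z):=\sup_{q\in\mathbb Q^d}\big\{\la q,z\ra-f^*(t,q)\big\}.
\]
Both are jointly measurable, and $f^*(t,\cdot)$ is continuous. The graph of $f(t,\cdot)$ over $U$ is compact. Therefore $\dom\widehat f(t,\cdot)=C$, and each $z\in C$ admits a finite representation
\begin{equation}\label{repr}
z=\sum_i\lambda_iz_i,\quad \widehat f(t,z)=\sum_i\lambda_if(t,z_i),\quad z_i\in U,\ \lambda_i>0,\ \sum_i\lambda_i=1;
\end{equation}
see \cite[Section~17]{Rock}. In particular, $|\widehat f(t,z)|\le\beta(t)$ on $C$. Define
\[
J(u):=\int f(t,u(t))\,d\nu,\qquad \widehat J(h):=\int\widehat f(t,h(t))\,d\nu,
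\]
and consider the {\em relaxed optimal value function}
\begin{equation}\label{relaxed}
\widehat\mu(x):=\inf\big\{\widehat J(h)\;\big|\;h\in S_C,\ Ah=x\big\}\le\mu(x).
\end{equation}
Its properties are standard, and we record them for convenience.

\begin{proposition}\label{relax}
The function $\widehat\mu$ is convex and lower semicontinuous with $\dom\widehat\mu=K$. For $x\in K$, the infimum in \eqref{relaxed} is attained and $|\widehat\mu(x)|\le\|\beta\|_1$. Moreover, $\widehat\mu=\mu^{**}$ and
\begin{equation}\label{conj}
\mu^*(x^*)=\widehat\mu^{\,*}(x^*)=\int f^*\big(t,A^*x^*(t)\big)\,d\nu,\quad x^*\in X^*.
\end{equation}
\end{proposition}
\begin{proof}
The functional $\widehat J$ is convex on $S_C$, and it is lower semicontinuous in the norm of $L^1$ by Fatou's lemma. Thus its sublevel sets are weak$^*$ compact. This gives attainment and shows that the sublevel sets of $\widehat\mu$ are weakly compact. Convexity and the bound are clear.

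We have $\mu^*\le\widehat\mu^{\,*}$, and $\widehat\mu^{\,*}$ does not exceed the integral in \eqref{conj} by Fenchel's inequality. A measurable choice of a maximizer in $f^*(t,A^*x^*(t))$ shows that $\mu^*$ is at least this integral. Finally, $\widehat\mu=\widehat\mu^{\,**}=\mu^{**}$ by the Fenchel--Moreau theorem.
\end{proof}

Taking $f=0$ shows that $K$ is the closed convex hull of $R$. We conclude this section with three classical results used below.

{\bf(K)} {\em Koml\'os' theorem} \cite{Komlos}. Every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function.

{\bf(P)} {\em Pettis' theorem} \cite[Theorems~9.9 and 21.6]{Kechris}. If $M$ is a nonmeager analytic subset of a separable Banach space, then $M-M$ is a neighborhood of the origin.

{\bf(L)} {\em The Lyapunov--Aumann theorem} \cite{Aumann}, \cite[Chapter~IV]{CV}. Let $\Gamma\colon T\rightrightarrows\R^d$ be measurable and uniformly bounded, with nonempty compact values, and let $G$ be an integrable matrix function. Then the integrals $\int Gu\,d\nu$ over the measurable selections of $\Gamma$ form the same set as those over the measurable selections of $\co\Gamma$.

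\section{Unique Continuation and Generalized Multipliers}\label{sec:tools}

Lagrange multipliers for \eqref{relaxed} need not exist in $X^*$. We look for them in the linear space
\[
\Y:=\Big\{y\in L^0\;\Big|\;A^*x_n^*\to y\ \text{a.e.\ for some }x_n^*\in X^*\text{ with }\sup_n\|A^*x_n^*\|_1<\infty\Big\}.
\]
This space is the union over $n\in\N$ of the closures in $L^0$ of the sets $\{A^*x^*\mid\|A^*x^*\|_1\le n\}$. Hence it is an $F_\sigma$ subset of $L^0$.

\begin{definition}\label{uc}
Let $P\colon\R^d\to\R^k$ be linear. The operator $A$ has {\em unique continuation along $P$} if, for each $y\in\Y$, either $Py=0$ a.e.\ or $Py\ne0$ a.e. We say that:

{\bf(i)} $A$ has {\em unique continuation} if this holds for the identity map $P$.

{\bf(ii)} $A$ has {\em directional unique continuation} if this holds for every linear functional $P$.
\end{definition}

Property (ii) implies (i), and the two agree for $d=1$. The next lemma is the key step. It says that a generic function agrees with no element of $\Y$ on a set of positive measure. Only the linear structure and the measurability of $\Y$ are used.

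\begin{lemma}\label{baire}
Let $L^1$ be separable, let $A$ have unique continuation along a nonzero linear map $P\colon\R^d\to\R^k$, and let $q\colon T\to\R^k$ be measurable. Then the set
\[
M:=\big\{\ell\in L^1\;\big|\;\nu\{P(y-\ell)=q\}>0\ \text{for some }y\in\Y\big\}
\]
is meager in $L^1$.
\end{lemma}
\begin{proof}
Choose sets $B_n$, $n\in\N$, of positive measure that are dense in $\Sigma$ for the distance $\nu(B\triangle B')$. Define
\[
M_n:=\Big\{\ell\in L^1\;\Big|\;\nu\big(B_n\cap\{P(y-\ell)\ne q\}\big)<\tfrac14\nu(B_n)\ \text{for some }y\in\Y\Big\}.
\]
Suppose that $D:=\{P(y-\ell)=q\}$ has positive measure, and take $n$ with $\nu(B_n\triangle D)<\nu(D)/5$. Then $\nu(B_n\setminus D)<\nu(B_n)/4$. Thus $M\subset\bigcup_nM_n$, and it suffices to show that each $M_n$ is meager.

On the Polish space $L^1\times L^0$, the function
\[
(\ell,y)\mapsto\nu\big(B_n\cap\{P(y-\ell)\ne q\}\big)=\sup_{j\in\N}\int_{B_n}\min\big\{1,\,j|P(y-\ell)-q|\big\}\,d\nu
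\]
is lower semicontinuous. Since $\Y$ is a Borel set, $M_n$ is the projection of a Borel set and hence is analytic.

Suppose that $M_n$ is not meager. Take $B\subset B_n$ with $\nu(B)=\nu(B_n)/2$. By (P), there are a small vector $z$ with $Pz\ne0$ and functions $\ell_1,\ell_2\in M_n$ such that $\ell_1-\ell_2=\one_Bz$. Let $y_1,y_2\in\Y$ correspond to $\ell_1,\ell_2$ in the definition of $M_n$. Then
\[
P(y_1-y_2)=\one_BPz
\]
on $B_n$ outside a set of measure less than $\nu(B_n)/2$. Therefore $P(y_1-y_2)$ vanishes on a subset of $B_n\setminus B$ of positive measure, and it is nonzero on a subset of $B$ of positive measure. Since $y_1-y_2\in\Y$, this contradicts unique continuation.
\end{proof}

Generic linear functionals have been used before to select extremal solutions of differential inclusions; see Bressan \cite{Bressan}. Next we show that the Slater condition provides a multiplier in $\Y$. The use of convergence in measure in place of compactness follows Bukhvalov and Lozanovskii \cite{BL}.

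\begin{lemma}\label{mult}
Let $x\in K_0$, and let $h$ be a minimizer in \eqref{relaxed}. Then there is $y\in\Y$ such that
\[
y(t)\in\partial\widehat f(t,\cdot)(h(t))\quad\text{a.e.}
\]
\end{lemma}
\begin{proof}
Consider the function
\[
g(t,q):=\widehat f(t,h(t))+f^*(t,q)-\la q,h(t)\ra\ge0,
\]
which is convex and continuous in $q$. By Proposition~\ref{relax}, there are $x_n^*\in X^*$ with $\la x_n^*,x\ra-\mu^*(x_n^*)\to\widehat\mu(x)$. For $y_n:=A^*x_n^*$, this means that $\int g(t,y_n)\,d\nu\to0$.

Take $h_0$ and $\rho>0$ such that $Ah_0=x$ and $h_0(t)+\rho\B\subset C$ a.e. Then
\[
f^*(t,q)\ge\sigma_C(q)-\beta(t)\ge\la q,h_0(t)\ra+\rho|q|-\beta(t).
\]
Since $\int\la y_n,h_0-h\ra\,d\nu=0$, we get
\[
\rho\|y_n\|_1\le\int g(t,y_n)\,d\nu+2\|\beta\|_1.
\]
By (K), the Ces\`aro means $\bar y_n$ of a subsequence converge a.e.\ to some $y$. These means form an $L^1$-bounded sequence of switching functions, so $y\in\Y$. By convexity, $\int g(t,\bar y_n)\,d\nu\to0$. Fatou's lemma now yields $g(t,y(t))=0$ a.e., which is the claimed inclusion.
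\end{proof}

When $K$ has an interior point, passing to limits adds no new functions.

\begin{proposition}\label{interior}
If $\inte K\ne\emptyset$, then the topology of $X$ is that of a reflexive Banach space. Furthermore, the set $W:=\{A^*x^*\mid\|x^*\|\le1\}$ is uniformly integrable, and $\Y=A^*(X^*)$.
\end{proposition}
\begin{proof}
The set $K-K$ is a weakly compact, convex, and symmetric neighborhood of the origin. It is therefore the unit ball of a complete reflexive norm that defines the topology of $X$. For this norm,
\[
\|x^*\|=\sigma_{K-K}(x^*)\le2m\|A^*x^*\|_1.
\]
Since $A^*$ is weak$^*$-to-weak continuous, $W$ is weakly compact in $L^1$. It is thus uniformly integrable by the Dunford--Pettis theorem. Any $L^1$-bounded sequence of switching functions lies in a multiple of $W$. If it converges a.e., then it converges in $L^1$ by Vitali's theorem, and its limit lies in the same multiple of $W$.
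\end{proof}

\section{Near Convexity of Optimal Value Functions}\label{sec:main}

Directional unique continuation will allow arbitrary costs. For the weaker property in Definition~\ref{uc}(i), we need a condition of a type familiar in the nonconvex calculus of variations \cite{MS}.

\begin{definition}
The cost $f$ has {\em affine detachment} if, for a.e.\ $t$, each $z\in C$ with $\widehat f(t,z)<f(t,z)$ has a neighborhood in $\R^d$ on which $\widehat f(t,\cdot)$ is finite and affine.
\end{definition}

\begin{remark}\label{d1}
For $d=1$, every cost has affine detachment. Indeed, if $\widehat f(t,z)<f(t,z)$, then \eqref{repr} involves points on both sides of $z$, and $\widehat f(t,\cdot)$ is affine between them. In any dimension, examples include linear costs on a sphere and the cost $(|z|^2-1)^2$ on $r\B$ with $r\ge1$.
\end{remark}

We first show that relaxation is exact after a generic linear perturbation of the cost. The exceptional set of perturbations does not depend on the parameter.

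\begin{proposition}\label{generic}
Let $L^1$ be separable. Suppose that either $U$ is finite and $A$ has directional unique continuation, or $f$ has affine detachment and $A$ has unique continuation. Then there is a residual set $\mathcal G\subset L^1$ with the following property. For all $\ell\in\mathcal G$ and $x\in K_0$, every solution to the problem
\begin{equation}\label{pert}
\text{\rm minimize }\ \widehat J(h)+\int\la\ell,h\ra\,d\nu\ \text{ \rm subject to }\ h\in S_C,\ Ah=x
\end{equation}
belongs to $S_U$ and satisfies $J(h)=\widehat J(h)$.
\end{proposition}
\begin{proof}
For any $\ell\in L^1$, the cost $f(t,z)+\la\ell(t),z\ra$ satisfies the standing assumptions. Its convex envelope is $\widehat f(t,z)+\la\ell(t),z\ra$. If $x\in K_0$ and $h$ solves \eqref{pert}, then Lemma~\ref{mult} gives $y\in\Y$ with
\begin{equation}\label{incl}
y(t)-\ell(t)\in\partial\widehat f(t,\cdot)(h(t))\quad\text{a.e.}
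\end{equation}
We have to choose $\mathcal G$ so that the set $D:=\{t\mid\widehat f(t,h(t))<f(t,h(t))\}$ is null.

Suppose first that $U$ is finite and $A$ has directional unique continuation. For $t\in D$, a representation \eqref{repr} of $h(t)$ contains two distinct points $z,z'\in U$. By \eqref{incl}, every point of this representation attains the maximum in $f^*(t,y(t)-\ell(t))$. Hence
\begin{equation}\label{tie}
\la y(t)-\ell(t),z-z'\ra=f(t,z)-f(t,z').
\end{equation}
Apply Lemma~\ref{baire} to each of the finitely many pairs $z\ne z'$, with $P:=\la\cdot,z-z'\ra$ and $q:=f(\cdot,z)-f(\cdot,z')$. Let $\mathcal G$ be the complement of the union of the resulting meager sets. For $\ell\in\mathcal G$, each equation \eqref{tie} holds only on a null set, and so $\nu(D)=0$.

Suppose now that $f$ has affine detachment and $A$ has unique continuation. For each rational point $a\in\inte C$, let $q_a(t)$ be the vector of right partial derivatives of $\widehat f(t,\cdot)$ at $a$. This is a finite measurable function of $t$. For a.e.\ $t\in D$, the function $\widehat f(t,\cdot)$ is affine on an open ball around $h(t)$. Then \eqref{incl} gives
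\[
y(t)-\ell(t)=q_a(t)
\]
for any rational point $a$ of this ball. Apply Lemma~\ref{baire} to each of the countably many functions $q_a$, with $P$ the identity, and define $\mathcal G$ as before. Again $\nu(D)=0$ whenever $\ell\in\mathcal G$.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Let $L^1$ be separable, and let one of the following conditions hold:

{\bf(a)} $A$ has directional unique continuation.

{\bf(b)} $A$ has unique continuation, and $f$ has affine detachment.

Then the optimal value function \eqref{mu} has the following properties:

{\bf(i)} $\mu(x)=\widehat\mu(x)=\mu^{**}(x)$ for every $x\in K_0$. In particular, $K_0\subset R\subset\overline{K_0}$.

{\bf(ii)} $\mu$ is nearly convex.

{\bf(iii)} If $\inte K\ne\emptyset$, then $\mu$ is int-nearly convex.
\end{theorem}
\begin{proof}
(i) Fix $x\in K_0$ and a minimizer $\bar h$ in \eqref{relaxed}. By Proposition~\ref{relax}, we only have to show that $\mu(x)\le\widehat\mu(x)$.

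Suppose first that Proposition~\ref{generic} applies. For $\ell\in\mathcal G$, problem \eqref{pert} has a solution $h$ by Proposition~\ref{relax}. This solution is feasible in \eqref{mu}, and
\[
\mu(x)\le J(h)=\widehat J(h)\le\widehat J(\bar h)+\int\la\ell,\bar h-h\ra\,d\nu\le\widehat\mu(x)+2m\|\ell\|_1.
\]
Since $\mathcal G$ is dense in $L^1$, the required inequality follows.

It remains to consider case (a) with $U$ infinite. Let $U_n$ be increasing finite subsets of $U$ with dense union, and put $C_n:=\co U_n$. Denote by $\widehat f_n(t,\cdot)$ the convex envelope of the restriction of $f(t,\cdot)$ to $U_n$. We have $\sigma_{C_n}\to\sigma_C$ uniformly on $\B$. Hence, for each $\rho>0$ and all large $n$,
\begin{equation}\label{balls}
z+\rho\B\subset C\ \Longrightarrow\ z+\tfrac\rho2\B\subset C_n.
\end{equation}
The decreasing limit of the functions $\widehat f_n(t,\cdot)$ is convex and bounded below. It is finite on $\inte C$ by \eqref{balls}. Its conjugate is $f^*(t,\cdot)$ because $f(t,\cdot)$ is continuous on $U$. A proper convex function agrees with its biconjugate on the interior of its domain, and therefore
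\begin{equation}\label{envconv}
\widehat f_n(t,z)\downarrow\widehat f(t,z)\quad\text{for all }z\in\inte C.
\end{equation}

Take $h_0$ and $\rho>0$ with $Ah_0=x$ and $h_0(t)+\rho\B\subset C$ a.e. For $0<\eta<1$, put $h_\eta:=(1-\eta)\bar h+\eta h_0$. Then $Ah_\eta=x$ and $h_\eta(t)+\eta\rho\B\subset C$ a.e. By \eqref{balls}, the parameter $x$ satisfies the Slater condition for the problem with control set $U_n$ when $n$ is large. The case already proved, applied to that problem, gives
\[
\mu(x)\le\int\widehat f_n(t,h_\eta(t))\,d\nu.
\]
These integrands are dominated by $\beta$. By \eqref{envconv}, the right-hand side tends to $\widehat J(h_\eta)\le\widehat\mu(x)+2\eta\|\beta\|_1$. Letting $\eta\downarrow0$ proves (i).

(ii) Consider the convex set
\[
D:=\big\{(x,\lambda)\;\big|\;x\in K_0,\ \lambda>\widehat\mu(x)\big\}.
\]
By (i), we have $D\subset\epi\mu\subset\epi\widehat\mu$. By \eqref{segment} and the convexity of $\widehat\mu$, the set $(1-\eta)\epi\widehat\mu+\eta D$ lies in $D$ for $0<\eta\le1$. Letting $\eta\downarrow0$ gives $\epi\widehat\mu\subset\overline D$.

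(iii) The set $D$ contains the open set $(\inte K)\times(\|\beta\|_1,\infty)$.
\end{proof}

Under the interiority condition, the hypothesis reduces to the normality condition of control theory.

\begin{corollary}\label{normal}
Let $L^1$ be separable, let $\inte K\ne\emptyset$, and let $A^*x^*\ne0$ a.e.\ for every $x^*\ne0$. If $d=1$, or more generally if $f$ has affine detachment, then $\mu$ is int-nearly convex.
\end{corollary}
\begin{proof}
The operator $A$ has unique continuation by Proposition~\ref{interior}. Apply Remark~\ref{d1} and Theorem~\ref{main}.
\end{proof}

\section{Lyapunov's Theorem under the Interiority Condition}\label{sec:int}

This section uses neither separability nor unique continuation. Fix an increasing family of sets $E_s\in\Sigma$, $0\le s\le1$, with $\nu(E_s)=s$. Such a family exists because $\nu$ is nonatomic. On the unit interval one may take $E_s=[0,s]$.

The plan is to fix the control on a growing part of $T$ until the given parameter becomes a boundary point of the set that remains reachable. Reduction to a face is a familiar step in inductive proofs of Lyapunov's theorem. In infinite dimensions, the remaining set may lose its interior first, and then a supporting functional need not exist. We prevent this by balancing the two parts of $T$. A related balance condition appears in the work of Benyamini, Kro\'o and Pinkus on $L^1$-approximation \cite{BKP}.

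\begin{theorem}\label{twoarcs}
Suppose that $\inte K\ne\emptyset$. For every $x\in K$, there exist $\tau\in[0,1]$, nonzero $x_1^*,x_2^*\in X^*$, and $u\in S_C$ with $Au=x$ such that:

{\bf(i)} For a.e.\ $t\in E_\tau$, the point $u(t)$ belongs to $U$ and maximizes $\la A^*x_1^*(t),\cdot\ra$ over $C$.

{\bf(ii)} For a.e.\ $t\notin E_\tau$, the point $u(t)$ maximizes $\la A^*x_2^*(t),\cdot\ra$ over $C$.
\end{theorem}
\begin{proof}
By Proposition~\ref{interior}, $X$ is a Banach space. Translating $U$, we may assume that $0\in\inte C$. Then $-C\subset\kappa C$ for some $\kappa>0$. For $E\in\Sigma$, the weakly compact convex set
\[
K(E):=\{A(\one_Eh)\mid h\in S_C\}
\]
increases with $E$ and has the support function
\[
p_E(x^*)=\int_E\sigma_C(A^*x^*)\,d\nu.
\]
Note that $p_E(-x^*)\le\kappa p_E(x^*)$.

If $x$ is a boundary point of $K$, take $\tau=0$, any $u\in S_C$ with $Au=x$, and a functional $x_1^*=x_2^*\ne0$ that supports $K$ at $x$. So suppose that $K$ contains the ball of radius $r>0$ around $x$. Define
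\[
a(s):=\inf_{\|x^*\|=1}\big\{p_{T\setminus E_s}(x^*)-p_{E_s}(-x^*)-\la x^*,x\ra\big\}.
\]
The uniform integrability in Proposition~\ref{interior} makes the functions under the infimum equicontinuous in $s$. Hence $a$ is continuous. Since $a(0)\ge r$ and $a(1)\le-r$, we can fix $s$ with $a(s)=-r/2$. Write $E:=E_s$.

We claim that $K(T\setminus E)$ has nonempty interior. For $B\in\Sigma$, put $w_B(x^*):=p_B(x^*)+p_B(-x^*)$. Let $\|x^*\|=1$. Adding the lower bounds that $a(s)=-r/2$ gives at $x^*$ and at $-x^*$, we obtain
\[
w_{T\setminus E}(x^*)-w_E(x^*)\ge-r.
\]
On the other hand, $w_{T\setminus E}(x^*)+w_E(x^*)=w_T(x^*)\ge2r$. Consequently,
\[
(1+\kappa)\,p_{T\setminus E}(x^*)\ge w_{T\setminus E}(x^*)\ge r/2.
\]
Thus $K(T\setminus E)$ contains a ball around the origin, as claimed.

Since $a(s)<0$, there is a unit functional $x_0^*$ with
\begin{equation}\label{outside}
p_{T\setminus E}(x_0^*)-p_E(-x_0^*)<\la x_0^*,x\ra.
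\end{equation}
Put $x_1^*:=-x_0^*$, and choose $v\in S_U$ so that $v(t)$ maximizes $\la A^*x_1^*(t),\cdot\ra$ over $C$ a.e. For $0\le\theta\le s$, define
\[
Q_\theta:=A(\one_{E_\theta}v)+K(T\setminus E_\theta),\qquad
b(\theta):=\inf_{\|x^*\|=1}\big\{\sigma_{Q_\theta}(x^*)-\la x^*,x\ra\big\}.
\]
Each $Q_\theta$ is closed and convex. It has nonempty interior because $K(T\setminus E_\theta)\supset K(T\setminus E)$. The function $b$ is continuous for the same reason as $a$, and $b(0)\ge r$. Since $\la x_0^*,A(\one_Ev)\ra=-p_E(-x_0^*)$, inequality \eqref{outside} gives $b(s)<0$.

Choose $\tau\in(0,s)$ with $b(\tau)=0$. Then $x\in Q_\tau\setminus\inte Q_\tau$, so some $x_2^*\ne0$ supports $Q_\tau$ at $x$. Write $x=Au$, where $u\in S_C$ and $u=v$ on $E_\tau$. Assertion (i) holds by the choice of $v$. The supporting property reads
\[
\int_{T\setminus E_\tau}\la A^*x_2^*,u\ra\,d\nu=\int_{T\setminus E_\tau}\sigma_C(A^*x_2^*)\,d\nu,
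\]
which yields (ii).
\end{proof}

Theorem~\ref{twoarcs} reduces the equality $R=K$ to a question about the boundary of $K$. A convex set with nonempty interior is called {\em strictly convex} if its boundary contains no nondegenerate segment.

\begin{theorem}\label{lyap}
Suppose that $\inte K\ne\emptyset$. Then the following assertions hold:

{\bf(i)} If all proper exposed faces of $K$ are finite-dimensional, then $R=K$.

{\bf(ii)} If $C$ is strictly convex, in particular if $d=1$, then $R=K$ if and only if $R$ contains the boundary of $K$.
\end{theorem}
\begin{proof}
Fix $x\in K$. Take $\tau$, $x_2^*$, and $u$ from Theorem~\ref{twoarcs}, and put $y:=A^*x_2^*$.

(i) Let $\Gamma(t):=\{u(t)\}$ for $t\in E_\tau$. For $t\notin E_\tau$, let $\Gamma(t)$ be the set of maximizers of $\la y(t),\cdot\ra$ over $U$. Then $u$ is a selection of $\co\Gamma$. The images under $A$ of all selections of $\co\Gamma$ lie in a translate of the face of $K$ exposed by $x_2^*$. Finitely many functionals from $X^*$ separate the points of this finite-dimensional set. Applying (L) to their switching functions gives a selection $u'$ of $\Gamma$ with $Au'=Au$. Hence $x\in R$.

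(ii) Only sufficiency needs a proof. Put $Z:=\{y=0\}$. For $t\notin Z$, the function $\la y(t),\cdot\ra$ has a unique maximizer $g(t)$ over $C$, and $g(t)\in U$. Therefore $u(t)\in U$ for a.e.\ $t\notin Z$.

The point $A(\one_{T\setminus Z}g+\one_Zu)$ maximizes $x_2^*$ over $K$, so it is a boundary point. By assumption, it equals $Au'$ for some $u'\in S_U$. Maximality forces $u'=g$ a.e.\ outside $Z$, and thus $A(\one_Zu')=A(\one_Zu)$. It follows that
\[
x=A(\one_{T\setminus Z}u+\one_Zu')\in R.\qedhere
\]
\end{proof}

In the language of vector measures, we obtain the following statement.

\begin{corollary}\label{measure}
Let a nonatomic countably additive measure take values in a Banach space, and suppose that the closed convex hull $K$ of its range has nonempty interior. Then the range equals $K$ if and only if it contains the boundary of $K$. The range equals $K$, in particular, whenever $K$ is strictly convex.
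\end{corollary}
\begin{proof}
We may assume that the measure is nonzero. It has a control probability measure $\nu$ with the same null sets, and its integration operator $A$ on $L^\infty(\nu)$ is weak$^*$-to-weak continuous \cite[Chapters~I and IX]{DU}. The measure $\nu$ is nonatomic, and completing it does not change the range. Apply Theorem~\ref{lyap} with $U=\{0,1\}$.
\end{proof}

\section{Applications to Duality and Subdifferentiation}\label{sec:dual}

The Lagrangian dual of the problem in \eqref{mu} has the optimal value
\begin{equation}\label{dual}
\mathcal V_d(x):=\sup_{x^*\in X^*}\Big\{\la x^*,x\ra+\int\min_{z\in U}\big[f(t,z)-\la A^*x^*(t),z\ra\big]\,d\nu\Big\}.
\end{equation}
The next theorem shows that this convex problem computes the value of the nonconvex one.

\begin{theorem}\label{duality}
Under the assumptions of Theorem~{\rm\ref{main}}, the following hold for every $x\in K_0$:

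{\bf(i)} $\mu(x)=\mathcal V_d(x)\in\R$, and $\partial_\ve\mu(x)\ne\emptyset$ for all $\ve>0$.

{\bf(ii)} If $x\in\inte K$, then $\partial\mu(x)\ne\emptyset$ and the supremum in \eqref{dual} is attained.

{\bf(iii)} If $u$ is optimal in \eqref{mu}, then there is $y\in\Y$ such that $u(t)$ minimizes $f(t,\cdot)-\la y(t),\cdot\ra$ over $U$ for a.e.\ $t$.
\end{theorem}
\begin{proof}
(i) By \eqref{conj}, we have $\mathcal V_d=\mu^{**}$, so the equality follows from Theorem~\ref{main}(i). Consequently, for each $\ve\ge0$, the set $\partial_\ve\mu(x)$ consists exactly of the $\ve$-optimal solutions to \eqref{dual}.

(ii) The convex function $\widehat\mu$ is bounded near $x$ and therefore has a subgradient at $x$. This is also a subgradient of $\mu$, because $\widehat\mu\le\mu$ with equality at $x$.

(iii) We have $\widehat\mu(x)\le\widehat J(u)\le J(u)=\widehat\mu(x)$. Thus $u$ is a minimizer in \eqref{relaxed}, and $\widehat f(t,u(t))=f(t,u(t))$ a.e. The conclusion follows from Lemma~\ref{mult}.
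\end{proof}

Next we ask whether subgradients at interior points must be unique. For polyhedral control sets, no constraint operator and no interior parameter give uniqueness for all linear costs.

\begin{theorem}\label{nondiff}
Let $U=C$ be a polytope, and let $x\in\inte K$. Then there is $\ell\in L^1$ such that, for the cost $f(t,z)=\la\ell(t),z\ra$, the set $\partial\mu(x)$ contains a nondegenerate segment. In particular, $\mu$ is not G\^ateaux differentiable at $x$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{twoarcs} with $U$ replaced by the set of vertices of $C$, and put $y:=A^*x_2^*$. The normal cone to $C$ at a vertex $z$ has nonempty interior. Hence there is a vector $n_z$ with $n_z+\B\subset N(z;C)$. Define
\[
\ell(t):=-|y(t)|\,n_{u(t)}\ \text{ for }t\in E_\tau,\qquad \ell(t):=0\ \text{ for }t\notin E_\tau.
\]
For each $\theta\in[0,1]$, we have $\theta y(t)-\ell(t)\in N(u(t);C)$ a.e. Integration gives
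\[
\int\la\ell,h-u\ra\,d\nu\ge\la\theta x_2^*,Ah-x\ra\quad\text{for all }h\in S_C.
\]
Thus $u$ is optimal for the parameter $x$, and $\theta x_2^*\in\partial\mu(x)$ for all $\theta\in[0,1]$.
\end{proof}

For $C=[-1,1]$, $x=0$, and a linear cost, the dual problem \eqref{dual} is a problem of best $L^1$-approximation. Recall that a subspace of a normed space is {\em Chebyshev} if every point has exactly one nearest point in it. The usual proof that nonatomic $L^1$ has no nonzero finite-dimensional Chebyshev subspace rests on Lyapunov's theorem \cite{Phelps,Pinkus}. Example~\ref{lacunary} shows that Lyapunov's theorem can fail when the switching functions form a reflexive subspace, but Theorem~\ref{twoarcs} suffices.

\begin{corollary}\label{cheb}
No nonzero reflexive subspace of the real space $L^1(\nu)$ is Chebyshev.
\end{corollary}
\begin{proof}
Let $Y$ be such a subspace. Take $X:=Y^*$, $(Au)(y):=\int uy\,d\nu$, and $U:=\{-1,1\}$. Then $X^*=Y$, the operator $A^*$ is the inclusion, and $K$ is the unit ball of $X$ by the Hahn--Banach theorem.

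Theorem~\ref{twoarcs} with $x=0$ gives a nonzero $y\in Y$ and a function $u$ that annihilates $Y$, with $|u|\le1$ a.e.\ and $|u|=1$ a.e.\ on $\{y\ne0\}$. Put $g:=u|y|$. For every $y'\in Y$,
\[
\|g-y'\|_1\ge\int u(g-y')\,d\nu=\|y\|_1.
\]
For $|\theta|\le1$, we have $\|g-\theta y\|_1=\int(|y|-\theta uy)\,d\nu=\|y\|_1$. Hence all the functions $\theta y$ are nearest points to $g$ in $Y$.
\end{proof}

\section{Examples and Counterexamples}\label{sec:ex}

In the first example, the noninjectivity criterion of \cite{KR,Knowles} fails on every bounded set. The example also shows that near convexity in Theorem~\ref{main} cannot be improved to convexity, and that $K_0$ cannot be replaced by $K$.

\begin{example}[prescribed low frequencies]\label{band}
Let $T=\R$ and $d\nu=w\,dt$, where $w$ is a positive probability density. Let $\Phi$ be the space of real Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. Let $X$ be the algebraic dual of $\Phi$ with the topology of pointwise convergence, so that $X^*=\Phi$. For $d=1$, define
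\[
(Au)(\varphi):=\int_\R u\varphi\,dt,\quad\varphi\in\Phi.
\]
The constraint $Au=x$ prescribes the Fourier transform of $u$ on $(-1,1)$. Thus $A$ is injective on the functions with bounded support.

We have $A^*\varphi=\varphi/w$ and $\|A^*\varphi\|_1=\int|\varphi|\,dt$. The entire extension of $\varphi$ satisfies $|\varphi(\zeta)|\le e^{|\operatorname{Im}\zeta|}\int|\varphi|\,dt$. By Montel's theorem, $wy$ agrees a.e.\ with an entire function for every $y\in\Y$. Hence $A$ has unique continuation, and Theorem~\ref{main} applies to all $U$ and $f$.

Now take $U=\{0,1\}$ and $f=0$. The point $x:=A(\frac12\one_{[0,1]})$ is the midpoint of two points of $R$. Suppose that $x=A\one_E$. Choose $\varphi\in\Phi$ with $\varphi\ge0$ and $\varphi(0)=1$. Testing with $\varphi(t/n)$ and using Fatou's lemma shows that $E$ has finite Lebesgue measure. The Fourier transforms of the positive measures $\one_E\,dt$ and $\frac12\one_{[0,1]}\,dt$ then agree near the origin, so these measures have the same moments. A compactly supported positive measure is determined by its moments, which gives a contradiction. Therefore $\mu(x)=\infty$, while $\mu^{**}(x)=0$.
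\end{example}

The second example recovers the theorem of \cite{AAK}. It also shows that affine detachment cannot be omitted from condition (b) of Theorem~\ref{main}.

\begin{example}[Hardy space constraints]\label{hardy}
Let $T$ be the circle with normalized Lebesgue measure, and identify $\R^2$ with $\mathbb C$. Let $X$ be the complex space $\ell^2$, and define $Au:=(\widehat u(n))_{n\ge1}$, where $\widehat u(n)$ are the Fourier coefficients of $u$.

The switching functions $\sum_{n\ge1}a_ne^{int}$ belong to $H^2$. An $L^1$-bounded sequence that converges a.e.\ also converges in $L^{1/2}$, and so $\Y\subset H^{1/2}$. Nonzero functions in $H^{1/2}$ have a.e.\ nonzero boundary values \cite[Section~II.4]{Garnett}. Thus $A$ has unique continuation. Taking the unit circle for $U$ and $f=0$, we see that each $h$ with $\|h\|_\infty<1$ has the same coefficients of positive index as some unimodular function.

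Now fix a set $B$ with $\nu(B)=1/2$. If $v$ is real and $|v|=\one_B$, then
\[
\|Av\|^2=\tfrac12\big(\|v\|_2^2-|\widehat v(0)|^2\big)\ge\tfrac18.
\]
This says that $A$ is not narrow in the sense of \cite{MPRS}. Let $U$ be the closed unit disc. Put $f(t,z):=\min\{|z-1|,|z+1|\}$ for $t\in B$ and $f(t,z):=|z|$ for $t\notin B$. Then $0\in K_0$ and $\widehat\mu(0)=0$. If $u\in S_U$ and $Au=0$, there is a function $v$ as above with
\[
J(u)=\|u-v\|_1\ge\tfrac12\|u-v\|_2^2\ge\tfrac12\|Av\|^2\ge\tfrac1{16}.
\]
Hence the duality gap at the origin is at least $1/16$.
\end{example}

The third example shows that unique continuation must be required of limits of switching functions, and not only of the switching functions themselves.

\begin{example}[power moments]
Let $T=[0,1]$, $U=\{0,1\}$, $X=\R^{\N}$, and $Au:=(\int_0^1u(t)t^{n-1}\,dt)_{n\in\N}$. The switching functions are polynomials, so the nonzero ones have finitely many zeros. However, $A$ is injective. Therefore $R$ contains no nondegenerate segment and is not nearly convex.
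\end{example}

The last example shows that interiority alone does not imply near convexity. In particular, the remaining hypotheses of Corollary~\ref{normal} and Theorem~\ref{lyap}(i) cannot all be dropped.

\begin{example}[a range without segments whose hull contains a ball]\label{lacunary}
Take $T$ and $X$ as in Example~\ref{hardy}, but let $d=1$ and $U=\{-1,1\}$. Define
\[
Au:=\Big(\widehat u(2^n)+\tfrac14\,\widehat u(n)\Big)_{n\ge1}.
\]
We show that $0\in\inte K$ and that $R$ contains no nondegenerate segment. The domain of a nearly convex function is nearly convex, so $\mu$ is then not nearly convex for any cost.

For $a\in\ell^2$, put $g_a:=\sum_na_ne^{i2^nt}$. The numbers $2^j+2^k$ with $j\le k$ are distinct, which gives
\begin{equation}\label{L4}
\|g_a\|_4^4=\|g_a^2\|_2^2\le2\|a\|^4.
\end{equation}
We also have $\|\re g_a\|_2=\|a\|/\sqrt2$. H\"older's inequality $\|g\|_2^3\le\|g\|_1\|g\|_4^2$ then yields $\|\re g_a\|_1\ge\|a\|/4$. Therefore
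\[
\sigma_K(a)=\Big\|\re\Big(g_a+\tfrac14\sum_na_ne^{int}\Big)\Big\|_1\ge\tfrac14\Big(1-\tfrac1{\sqrt2}\Big)\|a\|,
\]
and so $0\in\inte K$.

Let $v$ be a bounded real function that vanishes outside a set of measure at most $\delta$. Then
\[
\sum_{n\ge1}|\widehat v(n)|^2\ge\frac{1-\delta}2\|v\|_2^2,\qquad
\Big(\sum_{n\ge1}|\widehat v(2^n)|^2\Big)^{1/2}\le2^{1/4}\|v\|_{4/3}\le(2\delta)^{1/4}\|v\|_2,
\]
where the second estimate follows from \eqref{L4} by duality. Fix $\delta>0$ so small that these bounds give $\|Av\|\ge\|v\|_2/8$.

The space $S_U$ is complete and separable in the metric $\varrho(u,u'):=\nu\{u\ne u'\}$. Cover it by countably many closed sets $S_k$ of diameter at most $\delta$. Then
\begin{equation}\label{snow}
\varrho(u,u')\le16\|Au-Au'\|^2\quad\text{for all }u,u'\in S_k.
\end{equation}
In particular, each set $A(S_k)$ is closed. If $R$ contained a nondegenerate segment, then by Baire's theorem some $A(S_k)$ would contain a nondegenerate segment $[Au,Au']$ with $u,u'\in S_k$. Dividing this segment into $n$ equal parts and applying \eqref{snow} to each part gives $\varrho(u,u')\le16\|Au-Au'\|^2/n$. Letting $n\to\infty$ yields $u=u'$, a contradiction.
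\end{example}

\section{Concluding Remarks}\label{sec:concl}

We have shown that near convexity of the optimal value function \eqref{mu} can come from the constraint operator rather than from the cost or the control set. On separable measure spaces, directional unique continuation gives near convexity and closes the duality gap at all Slater parameters. Under the interiority condition, the two-arc representation gives an exact Lyapunov theorem and rules out nonzero reflexive Chebyshev subspaces of real nonatomic $L^1$.

Several questions remain. Unique continuation is a sufficient condition, and we have not characterized the operators for which the conclusion of Theorem~\ref{main} holds. We do not know whether almost everywhere limits in the definition of $\Y$ can be replaced by norm limits. The proof of Theorem~\ref{nondiff} uses the vertices of the control set, so it does not decide the analogue of Corollary~\ref{cheb} for complex scalars. Unbounded control sets and nonlinear state equations are not covered by our results.

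\end{document}
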